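\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Descriptive Complexity of Common Belief in Choquet Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study type spaces of continuous capacities for games with finitely many (at least two) players, compact metrizable action sets, and continuous payoffs. As soon as one player has two actions, the universal capacity type space is complete coanalytic, and no belief-complete type space is Polish or even analytic. Common belief that every player is ambiguity averse or ambiguity loving (has a convex or a concave capacity) restores a standard Borel space. In infinite games the difference shows in behavior. The actions consistent with Choquet rationality and common belief in it form a compact set under common belief in ambiguity love, an analytic set under common belief in ambiguity aversion, and a $\Sigma^1_2$ set in general. Every nested triple of such subsets of a Cantor set is the trace of these three sets in a single two-player game on the unit square.
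\end{abstract}

\section{Introduction}

We ask whether all hierarchies of non-additive beliefs fit into a well-behaved space, and whether the answer matters for behavior. The question comes from the paper closest to this one, Dominiak and Schipper (2019). They characterize Choquet rationalizability in finite games by common belief in Choquet rationality in the universal capacity type space. To obtain this space, they require capacities to be continuous, which they regard as a technical assumption, and they work with bare measurable spaces.

We show that this generality cannot be avoided. Already for a $2\times2$ game, their universal space is complete coanalytic, so its events are not the Borel sets of any Polish topology. No other belief-complete space is Polish either (Theorem~\ref{dichotomy}). The remedy is the second theme of their paper: common belief that players have an ambiguity attitude cuts out a standard Borel space (Theorem~\ref{attitude}). For games with compact action sets and continuous payoffs, we then determine how complicated the behavior implied by each attitude can be (Theorem~\ref{behavior}).

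For probabilistic beliefs over a Polish space, the universal type space is Polish (Brandenburger and Dekel, 1993; see Mertens and Zamir, 1985, for the compact case). The measurable construction of Heifetz and Samet (1998) then returns the same space. Conditional probability systems also preserve the standard Borel property (De Vito, 2023). Under ambiguity, Epstein and Wang (1996) and Ahn (2007) obtain compact spaces by imposing topological regularity conditions. Ganguli, Heifetz, and Lee (2016), on whom Dominiak and Schipper build, impose monotone continuity instead and prove that a universal space exists. We are not aware of an earlier determination of its complexity in the case of capacities.

As for behavior, rationality and common belief in rationality with probabilistic beliefs yield a compact set of actions in compact continuous games (Tan and Werlang, 1988). Higher complexity has been associated with non-compact action sets (Arieli, 2010) or discontinuous payoffs. In particular, Zoble (2025, 2026) shows that payoffs of Baire class two can have a complete coanalytic best response relation, and he notes a $\Sigma^1_2$ upper bound on the resulting behavior. With continuous capacities, we find every $\Sigma^1_2$ subset of a Cantor set in a continuous game on the unit square. Ambiguity aversion lowers the complexity to analytic. This contrasts with finite decision problems, where restricting attention to convex capacities removes no Choquet best response (Ghirardato and Le Breton, 2000).

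The upper bounds rest on a criterion for extending a capacity from the clopen sets to a continuous capacity, with no subadditivity assumed (Theorem~\ref{extension}). The lower bound on behavior uses the submeasures of Perovi\'c and Veli\v{c}kovi\'c (2018), which generalize Talagrand's (2008) solution of Maharam's problem. By the boundedness theorem, their result already implies that the continuous capacities on the Cantor space do not form a Borel set. Our proof that this set is complete coanalytic does not use their construction, and neither do our results on type spaces.

\section{Decision Theoretic and Descriptive Set-Up}

Let $\langle\Omega,\Sigma_\Omega\rangle$ be a measurable space. A \emph{capacity} is a monotone function $\nu$ on $\Sigma_\Omega$ with $\nu(\emptyset)=0$ and $\nu(\Omega)=1$. It is \emph{continuous} if $\nu(E_n)\to\nu(E)$ whenever $E_n\uparrow E$ or $E_n\downarrow E$. The set $\CC(\Omega)$ of continuous capacities carries the $\sigma$-algebra generated by the maps $\nu\mapsto\nu(E)$. Subsets of measurable spaces always carry the trace $\sigma$-algebra.

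\begin{defin}[Belief and attitudes]
An event $N$ is \emph{$\nu$-null} if $\nu(F\cup N)=\nu(F)$ for all events $F$, and $\nu$ \emph{believes} $E$ if $E^c$ is null. The capacity is \emph{convex} (ambiguity averse) if $\nu(E)+\nu(F)\le\nu(E\cup F)+\nu(E\cap F)$ for all events $E,F$. It is \emph{concave} (ambiguity loving) if the reverse inequality always holds.
\end{defin}

These are the notions of Dominiak and Schipper (2019, Propositions 1 and 4). We write $\CC^r(\Omega)$ with $r\in\{conc,conv,all\}$ for the concave, the convex, and all continuous capacities. Passing to the \emph{conjugate} $\bar\nu(E)=1-\nu(E^c)$ preserves continuity and interchanges convexity and concavity. A measurable map $f$ induces the measurable map $\nu\mapsto\nu\circ f^{-1}$, which preserves all three classes.

The Choquet integral of a bounded measurable function is
\[
\int f\,d\nu=\int_0^\infty\nu(f\ge c)\,dc+\int_{-\infty}^0\big(\nu(f\ge c)-1\big)\,dc .
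\]
It is monotone and positively homogeneous, and it commutes with adding constants. Hence it is $1$-Lipschitz in the supremum norm. It is subadditive if $\nu$ is concave (Schmeidler, 1986).

\begin{lem}\label{basic}
Let the algebra $\mathcal A$ generate $\Sigma_\Omega$.
\begin{itemize}
\item[(i)] The values on $\mathcal A$ determine a continuous capacity and generate the $\sigma$-algebra of $\CC(\Omega)$.
\item[(ii)] The null events of a continuous capacity form a $\sigma$-ideal. If $\mathcal A$ is countable, $W$ is a measurable space, and $N\subseteq W\times\Omega$ is measurable, then $\{(w,\nu):\text{the section }N_w\text{ is $\nu$-null}\}$ is measurable in $W\times\CC(\Omega)$.
\item[(iii)] For any nonempty $Y\subseteq\Omega$, the inclusion map induces an isomorphism of $\CC^r(Y)$ onto the set of $\nu\in\CC^r(\Omega)$ for which all events disjoint from $Y$ are null.
\end{itemize}
\end{lem}

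\begin{proof}
Part (i) follows from the monotone class theorem.

(ii) Null events are closed under measurable subsets and finite unions, and by continuity under countable unions. The measurable sets $E\subseteq W\times\Omega$ for which $(w,\nu)\mapsto\nu(E_w)$ is measurable form a monotone class containing the finite unions of rectangles. So all measurable sets have this property. Again by the monotone class theorem, $N_w$ is null as soon as $\nu(F\cup N_w)=\nu(F)$ for all $F\in\mathcal A$.

(iii) The inverse sends $\nu$ to $E\cap Y\mapsto\nu(E)$. This is well defined, since events with the same trace differ by a null event. It is a continuous capacity, since monotone sequences of traces lift to monotone sequences of events. Traces also commute with unions and intersections, so the class $r$ is preserved.
\end{proof}

From now on we regard $\CC(Y)$ as a subset of $\CC(\Omega)$.

We follow Kechris (1995) for descriptive set theory. A subset of a Polish space is \emph{analytic} if it is a Borel image of a Borel set, \emph{coanalytic} if its complement is analytic, and (boldface) $\Sigma^1_2$ if it is a Borel image of a coanalytic set. A coanalytic set is \emph{complete} if every coanalytic set is its preimage under some Borel map. Such a set is not analytic.

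A \emph{tree} is a nonempty set of finite sequences that is closed under initial segments. It is \emph{well-founded} if it has no infinite branch. The well-founded trees on $\N=\{1,2,\dots\}$ form a complete coanalytic set.

A measurable space is \emph{analytic} (resp., \emph{standard Borel}) if it is isomorphic to an analytic (resp., Borel) set. A measurable map from any subset of a Polish space into a Polish space extends to a Borel map. Thus no analytic space can be mapped measurably onto a complete coanalytic set. We also use that a Borel injection is an isomorphism onto a Borel set, and the following result (Kechris, 1995, Theorem 30.13).

\medskip\noindent\textbf{Choquet's theorem.} \emph{Let $\gamma$ be a bounded monotone function on all subsets of a Polish space. Suppose that $\gamma$ is continuous along increasing sequences and that $\gamma(C)=\inf\{\gamma(U):U\supseteq C\text{ open}\}$ for compact $C$. Then $\gamma(E)=\sup\{\gamma(C):C\subseteq E\text{ compact}\}$ for analytic $E$.}

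\section{Continuous Capacities}

Let $\K=\{0,1\}^\N$ be the Cantor space and $\OO$ its countable algebra of clopen sets. Let $\MM\subseteq[0,1]^\OO$ be the compact set of monotone functions $p$ with $p(\emptyset)=0$ and $p(\K)=1$. By Lemma~\ref{basic}, restriction to $\OO$ identifies $\CC(\K)$ with a subspace of $\MM$. Our first task is to describe this subspace.

For $p\in\MM$, open $U$, and arbitrary $E\subseteq\K$, put
\[
p^*(U)=\sup\{p(O):O\in\OO,\ O\subseteq U\},\qquad p^*(E)=\inf\{p^*(U):U\supseteq E\text{ open}\}.
\]

\begin{defin}[Test]
A \emph{test} is an array $(U_{n,k})_{n,k\in\N}$ of open sets that increases in $n$ and decreases in $k$. We say that $p\in\MM$ \emph{passes} it if
\begin{equation}\label{test}
\inf_j\,\sup_n\,\inf_k\,p^*(U_{1,j}\cup U_{n,k})=\sup_n\,\inf_k\,p^*(U_{n,k}).
\end{equation}
\end{defin}

\begin{theo}[Extension]\label{extension}
A function $p\in\MM$ extends to a continuous capacity on the Borel sets if and only if $p$ and $\bar p$ pass every test. In that case the extension is $p^*$, and $p^*$ is continuous along increasing sequences of arbitrary sets.
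\end{theo}

\begin{proof}
A continuous extension $\nu$ agrees with $p^*$ on open sets. Both sides of \eqref{test} then equal $\nu(\bigcup_n\bigcap_kU_{n,k})$. The same applies to $\bar p$ and $\bar\nu$.

Conversely, suppose that $p$ passes every test. Let $E_n\uparrow E$ be arbitrary sets, and let $c>\sup_np^*(E_n)$. Choose open sets $W_n\supseteq E_n$ with $\sup_np^*(W_n)<c$. Put $U_{n,k}=\bigcap_{n\le m\le k}W_m$, which is $\K$ if $k<n$. This is a test, and $E_n\subseteq U_{n,k}$. For open $V$ define
\[
L(V)=\sup_n\inf_kp^*(V\cup U_{n,k})\ \ge\ p^*(V).
\]
Since $U_{n,n}=W_n$, the set $V_0=\emptyset$ satisfies $L(V_0)<c$. Suppose that $L(V_{m-1})<c$. For the test $(V_{m-1}\cup U_{m-1+n,k})_{n,k}$, equation \eqref{test} reads
\[
\inf_jL(V_{m-1}\cup U_{m,j})=L(V_{m-1}).
\]
So we can choose $j$ such that $V_m=V_{m-1}\cup U_{m,j}$ satisfies $L(V_m)<c$. The open set $\bigcup_mV_m$ contains $E$, and by compactness each of its clopen subsets lies in some $V_m$. Hence $p^*(E)\le c$. This shows that $p^*$ is continuous along increasing sequences.

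For compact $C$ we have $p^*(C)=\inf\{p(O):C\subseteq O\in\OO\}=1-\bar p^*(C^c)$. By Choquet's theorem, every Borel set $E$ satisfies
\[
p^*(E)=\sup_{C\subseteq E\text{ compact}}\big(1-\bar p^*(C^c)\big)=1-\bar p^*(E^c).
\]
If $\bar p$ also passes every test, then $\bar p^*$ is continuous along increasing sequences. Thus $p^*$ is continuous along decreasing sequences of Borel sets.
\end{proof}

The point of Theorem~\ref{extension} is that passing a given test is a Borel condition. The next result shows that the quantifier over tests cannot be eliminated.

\begin{prop}\label{complete}
$\CC(\K)$ is a complete coanalytic subset of $\MM$.
\end{prop}

\begin{proof}
Code open sets by their complements in the hyperspace of compact subsets of $\K$. The tests form a Borel set. For fixed $O\in\OO$, the condition $O\subseteq U\cup V$ is Borel in $(U,V)$. So \eqref{test} is Borel jointly in $p$ and the test, and $\CC(\K)$ is coanalytic by Theorem~\ref{extension}.

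For completeness, write $(k,x)$ for the point of $\K$ that consists of $k-1$ zeros, a one, and then the sequence $x\in\K$. Let $\lambda$ be the fair coin measure on $\K$, and define probability measures
\[
m_k(E)=\lambda\{x:(k,x)\in E\},\qquad m_{k,j}(E)=2\lambda\{x:(k,x)\in E,\ x_j=1\}.
\]
Then
\begin{equation}\label{mixing}
\lim_{j\to\infty}m_{k,j}(E)=m_k(E)\quad\text{for every Borel set }E.
\end{equation}
This is clear for clopen $E$. It follows in general by approximation, since $m_{k,j}\le2m_k$.

For a tree $\Gamma$ on $\N$, let
\[
\nu_\Gamma(E)=\sup_{(t_1,\dots,t_k)\in\Gamma}\ \min\{m_{1,t_1}(E),\dots,m_{k,t_k}(E),m_{k+1}(E)\},
\]
where $k=0$ is allowed. This is a capacity, and it is continuous along increasing sequences. The map $\Gamma\mapsto\nu_\Gamma|_\OO$ is Borel. It suffices to show that $\nu_\Gamma|_\OO\in\CC(\K)$ if and only if $\Gamma$ is well-founded.

Suppose that $\Gamma$ has an infinite branch $b$. Consider the open sets
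\[
E=\{(k,x):k\in\N,\ x_{b_k}=1\},\qquad E_n=E\cup\{(k,x):k>n\}.
\]
Then $E_n\downarrow E$. The node $(b_1,\dots,b_n)$ shows that $\nu_\Gamma(E_n)=1$. But $\nu_\Gamma(E)\le\frac12$, because $m_k(E)=\frac12$ for all $k$. A continuous extension of $\nu_\Gamma|_\OO$ would agree with $\nu_\Gamma$ on open sets, so there is none.

Now suppose that $\nu_\Gamma$ is not continuous. Then there are Borel sets $E_n\downarrow E$ and a number $c$ with $\nu_\Gamma(E)<c<\nu_\Gamma(E_n)$ for all $n$. Choose $t^n\in\Gamma$ whose minimum exceeds $c$ at $E_n$. Call a node \emph{recurrent} if it is an initial segment of $t^n$ for infinitely many $n$. The empty node is recurrent.

Let $t$ be recurrent, of length $k-1$. Then $m_{l,t_l}(E)\ge c$ for all $l<k$. Since $\nu_\Gamma(E)<c$, we get $m_k(E)<c$, and so $m_k(E_N)<c$ for some $N$. If $n\ge N$ and $t^n$ extends $t$, it follows that $t^n\ne t$ and that $m_{k,t^n_k}(E_N)>c$. By \eqref{mixing}, this leaves only finitely many possible values of $t^n_k$. Thus every recurrent node has a recurrent immediate successor, and $\Gamma$ has an infinite branch.
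\end{proof}

\subsection{Coanalytic State Spaces}

Higher-order beliefs are capacities on spaces of capacities, so complexity might grow with each order. The following lemma rules this out.

\begin{lem}\label{subspace}
Let $Y\subseteq\K$ be nonempty and coanalytic. Then $\CC(Y)$ is coanalytic in $\MM$. If coanalytic sets $Y_n$ decrease to $Y$, then $\CC(Y)=\bigcap_n\CC(Y_n)$.
\end{lem}

\begin{proof}
We may assume that $Y\ne\K$. Write $Y^c=f(\N^\N)$ with $f$ continuous. For $b\in\N^\N$ let $N_b=f(\{a:a\le b\})$, with the coordinatewise order. We claim that the following statements are equivalent for $\nu\in\CC(\K)$:
\begin{itemize}
\item[(a)] $\nu\in\CC(Y)$.
\item[(b)] Every compact set $N_b$ is $\nu$-null.
\item[(c)] $\nu^*(F\cup Y^c)=\nu(F)$ for every Borel set $F$.
\end{itemize}
Lemma~\ref{basic}(iii) gives (c)$\Rightarrow$(a)$\Rightarrow$(b). Assume (b), fix $F$, and put $\gamma(H)=\nu^*(F\cup f(H))$ for $H\subseteq\N^\N$. By Theorem~\ref{extension}, $\gamma$ is continuous along increasing sequences. If $U\supseteq F\cup f(H)$ is open, then $f^{-1}(U)\supseteq H$ is open and $\gamma(f^{-1}(U))\le\nu^*(U)$. So Choquet's theorem applies. Every compact subset of $\N^\N$ is bounded by some $b$, and therefore
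\[
\gamma(\N^\N)=\sup_b\nu(F\cup N_b)=\nu(F).
\]
This is (c).

The set $\{(b,x):x\in N_b\}$ is closed. Indeed, if $b^n\to b$ and $a^n\le b^n$, then a subsequence of $(a^n)$ converges to some $a\le b$. By Lemma~\ref{basic}(ii), the condition that $N_b$ be $\nu$-null is thus the trace of a Borel subset of $\MM\times\N^\N$. Now (b) and Proposition~\ref{complete} show that $\CC(Y)$ is coanalytic. The last claim follows from (c), since $F\cup Y_n^c\uparrow F\cup Y^c$.
\end{proof}

\section{Common Belief in Choquet Rationality}

A \emph{game} $\langle I,(A_i),(u_i)\rangle$ has a finite set $I$ of at least two players, nonempty compact metrizable action sets $A_i$, and continuous utility functions $u_i:\times_jA_j\to\mathbb R$. Finite games are included.

A \emph{type space} $\langle(T_i),(s_i),(\tau_i)\rangle$ consists of nonempty measurable spaces $T_i$ and measurable maps $s_i:T_i\to A_i$ and $\tau_i:T_i\to\CC(T_{-i})$. It is \emph{belief-complete} if all $s_i$ and $\tau_i$ are onto, and \emph{analytic} if all $T_i$ are analytic. A \emph{morphism} is a family of measurable maps $h_i:T_i\to T_i'$ with $s_i'(h_i(t))=s_i(t)$ and $\tau_i'(h_i(t))=\tau_i(t)\circ h_{-i}^{-1}$. A type space is \emph{universal} if every type space has exactly one morphism into it. This property determines it up to isomorphism.

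Dominiak and Schipper (2019) obtain the universal space from Ganguli, Heifetz, and Lee (2016). We need a construction that locates it inside a Cantor space. It combines the descriptions of Heifetz and Samet (1998) with the iteration of Brandenburger and Dekel (1993).

Let $(L_i)_{i\in I}$ be the smallest sets of symbols with the following two properties. First, $L_i$ contains a symbol $[U]_i$ for each $U$ in a fixed countable base of $A_i$. Second, it contains a symbol $[\varphi\ge q]_i$ for each rational $q$ and each finite Boolean formula $\varphi$ in the symbols of the other players. Put $H_i=\{0,1\}^{L_i}$. Then $H_{-i}$ is a copy of $\K$, and its clopen sets are the truth sets of these formulas. Let $\MM_i$ be the corresponding copy of $\MM$.

Define $\kappa_i:A_i\times\MM_i\to H_i$ as follows. The assignment $\kappa_i(a,p)$ makes $[U]_i$ true if and only if $a\in U$. It makes $[\varphi\ge q]_i$ true if and only if $p$ gives value at least $q$ to the truth set of $\varphi$. The map $\kappa_i$ is a Borel injection.

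\begin{prop}\label{universal}
There are coanalytic sets $T_i^*\subseteq H_i$ with $T_i^*=\kappa_i(A_i\times\CC(T^*_{-i}))$ that, together with the maps $(s_i^*,\tau_i^*)=\kappa_i^{-1}$, form the universal type space.
\end{prop}

\begin{proof}
For any type space, recursion on symbols gives exactly one family of measurable maps $h_i:T_i\to H_i$ with
\begin{equation}\label{description}
h_i(t)=\kappa_i\big(s_i(t),\tau_i(t)\circ h_{-i}^{-1}\big).
\end{equation}
Define
\[
Y_i^0=H_i,\qquad Y_i^{n+1}=\kappa_i\big(A_i\times\CC(Y^n_{-i})\big),\qquad T_i^*=\bigcap_nY_i^n.
\]
By induction and Lemma~\ref{subspace}, the sets $Y_i^n$ decrease, are coanalytic, and contain $h_i(T_i)$ for every type space. In particular $T_i^*$ is nonempty and coanalytic. The second part of Lemma~\ref{subspace} gives $T_i^*=\kappa_i(A_i\times\CC(T^*_{-i}))$. Finally, \eqref{description} says precisely that $h$ is a morphism into $T^*$.
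\end{proof}

A type $t\in T_i$ is \emph{Choquet rational} if $s_i(t)$ maximizes $a\mapsto\int u_i(a,s_{-i}(\cdot))\,d\tau_i(t)$. This integral is continuous in $a$ and measurable in $t$. So the set $CR_i$ of Choquet rational types is an event.

\begin{defin}[Common belief]
In a type space with countably generated $\sigma$-algebras, let $E=(E_i)$ be a profile of events $E_i\subseteq T_i$. Put
\[
B_i^1(E)=E_i,\qquad B_i^{k+1}(E)=\{t\in B_i^k(E):\tau_i(t)\text{ believes }B^k_{-i}(E)\},\qquad CB_i(E)=\bigcap_kB_i^k(E).
\]
\end{defin}

These sets are events by Lemma~\ref{basic}(ii). Unless stated otherwise, they are taken in $T^*$.

\begin{rem}\label{closed}
A type in $CB_i(E)$ believes $CB_{-i}(E)$, by Lemma~\ref{basic}(ii). So if one of the sets $CB_i(E)$ is nonempty, then all are, and they form a type space. Moreover, a morphism into $T^*$ with $h_i(T_i)\subseteq E_i$ for all $i$ satisfies $h_i(T_i)\subseteq CB_i(E)$, by induction on $k$.
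\end{rem}

Let $R_i=s_i^*(CB_i(CR))$. In finite games this is the set of Choquet rationalizable actions (Dominiak and Schipper, 2019, Theorem 6).

\begin{theo}[No Polish rich type space]\label{dichotomy}\ 
\begin{itemize}
\item[(i)] If every $R_j$ is a singleton, then every $CB_i(CR)$ is a singleton. Otherwise every $CB_i(CR)$ is complete coanalytic.
\item[(ii)] If some player has at least two actions, then every $T_i^*$ is complete coanalytic, and no belief-complete type space is analytic.
\end{itemize}
\end{theo}

\begin{proof}
Call $\Omega$ a \emph{retract} of $\Omega'$ if there are measurable maps $e:\Omega\to\Omega'$ and $g:\Omega'\to\Omega$ with $g\circ e=\mathrm{id}$. In that case $\CC(\Omega)$ is a retract of $\CC(\Omega')$. Each factor of a nonempty product is a retract of it. The space $\{0,1\}$ is a retract of any space with a nontrivial event. Note also that $\CC(\{0,1\})=[0,1]^2$ is isomorphic to $\K$.

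(i) The sets $X_i=CB_i(CR)$ are events in $T^*$, hence coanalytic. They are nonempty by Remark~\ref{closed}, since the supports of a mixed Nash equilibrium form a type space of rational types. If every $R_j$ is a singleton, then induction on symbols shows that each symbol of $L_i$ has a constant truth value on $X_i$. So $X_i$ is a singleton.

By the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19), we can select a best response $a_i(\nu)$ measurably in $\nu\in\CC(X_{-i})$. The map $\nu\mapsto\kappa_i(a_i(\nu),\nu)$ takes values in $X_i$, and $\tau_i^*$ is a left inverse. Therefore
\begin{equation}\label{retract}
\text{if $\Omega$ is a retract of $X_j$, then $\CC(\Omega)$ is a retract of $X_i$ for all $i\ne j$.}
\end{equation}
Suppose that some $R_j$ has two elements. By \eqref{retract}, $\{0,1\}$ is a retract of every $X_i$. Two more applications show that $\K$, and then $\CC(\K)$, is a retract of every $X_i$.

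Extend the maps of this last retraction to Borel maps $e:\MM\to H_i$ and $g:H_i\to\MM$. Then $p\in\CC(\K)$ if and only if $g(e(p))=p$ and $e(p)\in X_i$. On the Borel set where $g(e(p))\ne p$, redefine $e(p)$ as the all-false assignment, which is not in $X_i$. Now $\CC(\K)=e^{-1}(X_i)$, and Proposition~\ref{complete} applies.

(ii) The space $T^*$ does not depend on payoffs, so the first claim is (i) for constant payoffs. Next suppose that a belief-complete type space is analytic. Let $j$ have two actions, and let $i\ne j$. Then $\{0,1\}$ is a retract of $T_{-i}$. Since $\tau_i$ is onto, $T_i$ is uncountable. An uncountable analytic set contains a compact copy of $\K$, which is a retract of it. Hence $\K$ is a retract of $T_{-j}$. Since $\tau_j$ is onto, $T_j$ can be mapped measurably onto $\CC(\K)$. This contradicts Proposition~\ref{complete}.
\end{proof}

\section{Common Belief in Ambiguity Love and Aversion}

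For capacities with an attitude, the tests can be replaced by a counting condition. A function $\phi\in\MM$ is a \emph{submeasure} if it is subadditive. It is \emph{exhaustive} if $\phi(O_n)\to0$ for every sequence of pairwise disjoint clopen sets. It is \emph{uniformly exhaustive} if for each $\eps>0$ there is a finite bound on the number of pairwise disjoint clopen sets of value greater than $\eps$.

The first two parts of the next lemma are classical in substance; see Schmeidler (1972) and the introduction of Perovi\'c and Veli\v{c}kovi\'c (2018). We include short proofs.

\begin{lem}\label{exhaustive}\ 
\begin{itemize}
\item[(i)] Every $\nu\in\CC(\K)$ is exhaustive. If $\nu$ is concave, it is uniformly exhaustive.
\item[(ii)] Every exhaustive submeasure $\phi\in\MM$ extends to a continuous capacity, which is concave if $\phi$ is.
\item[(iii)] $\CC^{conc}(\K)$ and $\CC^{conv}(\K)$ are Borel subsets of $\MM$.
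\end{itemize}
\end{lem}

\begin{proof}
(i) Disjoint Borel sets satisfy $\nu(D_n)\le\nu(\bigcup_{m\ge n}D_m)\to0$.

Let $\nu$ be concave, let $D_1,\dots,D_N$ be disjoint, and let $F$ be Borel. Put $F_l=F\setminus(D_1\cup\dots\cup D_l)$. Concavity, applied to $F\setminus D_l$ and $F_{l-1}$, gives
\[
\sum_{l=1}^N\big(\nu(F)-\nu(F\setminus D_l)\big)\le\sum_{l=1}^N\big(\nu(F_{l-1})-\nu(F_l)\big)\le1 .
\]
So, given $m$ Borel sets, there is an $l$ such that removing $D_l$ lowers the value of each by at most $m/N$. Suppose that there were arbitrarily large disjoint families of sets of value greater than $\eps$. We could then choose $G_1,G_2,\dots$ successively such that $\nu(G_n\setminus\bigcup_{n<l\le m}G_l)>\eps$ for all $n\le m$. By continuity, the disjoint sets $G_n\setminus\bigcup_{l>n}G_l$ would all have value at least $\eps$, a contradiction.

(ii) By compactness, $\phi^*$ is countably subadditive on open sets, and hence on all sets. Thus $d(E,F)=\phi^*(E\triangle F)$ is a pseudometric with $|\phi^*(E)-\phi^*(F)|\le d(E,F)$. If clopen sets $O_n$ increase to $U$, then $d(U,O_n)\to0$. Otherwise we could pick disjoint clopen subsets of $U$ with values bounded away from zero.

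Let $\mathcal D$ be the $d$-closure of $\OO$, which is an algebra. Suppose that $E_n\in\mathcal D$ and $E_n\uparrow E$. Choose $O_n\in\OO$ with $d(E_n,O_n)<\eps2^{-n}$. Then $d(E,\bigcup_nO_n)\le\eps$ and $d(E_N,\bigcup_{n\le N}O_n)\le\eps$, so $\limsup_Nd(E,E_N)\le2\eps$. Hence $d(E,E_N)\to0$ and $E\in\mathcal D$. Taking complements gives the same for decreasing sequences. So $\mathcal D$ contains the Borel sets, and $\phi^*$ is continuous on them. Concavity passes from $\OO$ to $\mathcal D$ by approximation.

(iii) Concave members of $\MM$ are submeasures. By (i) and (ii), $\CC^{conc}(\K)$ consists of the concave, uniformly exhaustive members of $\MM$. Both conditions are Borel. The convex case follows by conjugation.
\end{proof}

Write $\CC^{att}=\CC^{conc}\cup\CC^{conv}$. Let $Att_i\subseteq T_i^*$ be the event that player $i$'s capacity is concave or convex. The attitude may vary across players and types.

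\begin{theo}[Attitudes restore a Borel space]\label{attitude}
The sets $CB_i(Att)$ are Borel in $H_i$. They form a standard Borel type space, which is universal among the type spaces in which every capacity is concave or convex.
\end{theo}

\begin{proof}
Put $V_i^0=H_i$ and $V_i^{n+1}=\kappa_i(A_i\times\CC^{att}(V^n_{-i}))$. These sets decrease. They are Borel by induction, using Lemmas~\ref{basic}(ii) and~\ref{exhaustive}(iii). Induction also gives $V_i^n\subseteq Y_i^n$, with $Y_i^n$ as in the proof of Proposition~\ref{universal}, and $V_i^n\cap T_i^*=B_i^n(Att)$ for $n\ge1$. Hence $\bigcap_nV_i^n$ is contained in $T_i^*$ and equals $CB_i(Att)$. The remaining claims follow from Remark~\ref{closed}.
\end{proof}

\subsection{Behavior in Compact Games}

In a finite game, the complexity of the type space cannot show in the set of actions played. We now show that in compact games it does.

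For $r\in\{conc,conv,all\}$, let $CR_i^r\subseteq T_i^*$ be the event that player $i$ is Choquet rational with a capacity in $\CC^r(T^*_{-i})$. Define
\[
R_i^r=s_i^*\big(CB_i(CR^r)\big),
\]
so that $R_i^{all}=R_i$. Call a type space \emph{$r$-rational} if all its types are Choquet rational with capacities of class $r$. By Remark~\ref{closed}, an action belongs to $R_i^r$ if and only if it is played in some $r$-rational type space.

\begin{theo}[Love, aversion, and no restriction]\label{behavior}\ 
\begin{itemize}
\item[(i)] In every game, $R_i^{conc}\subseteq R_i^{conv}\subseteq R_i^{all}$. The first set is compact, the second is analytic, and the third is $\Sigma^1_2$.
\item[(ii)] Let $D\subseteq(0,1)$ be homeomorphic to $\K$. Let $K\subseteq P\subseteq S\subseteq D$, where $K$ is compact, $P$ is analytic, and $S$ is $\Sigma^1_2$. There is a two-player game with $A_1=A_2=[0,1]$ and continuous payoffs in which
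\[
R_2^{conc}\cap D=K,\qquad R_2^{conv}\cap D=P,\qquad R_2^{all}\cap D=S .
\]
\end{itemize}
\end{theo}

\begin{proof}[Proof of (i)]
The set $CB_i(CR)$ is coanalytic. The set $CB_i(CR^{conv})$ is an event contained in $CB_i(Att)$, so it is Borel by Theorem~\ref{attitude}. Their images under $s_i^*$ are therefore $\Sigma^1_2$ and analytic, respectively.

It remains to show that $R_i^{conc}$ is the usual set of correlated rationalizable actions. For finite games this is Proposition 5 of Dominiak and Schipper (2019). Let $Q_i^0=A_i$, and let $Q_i^{k+1}$ be the set of best responses to probability measures on $Q^k_{-i}$. These sets are nonempty, compact, and decreasing. Put $Q_i=\bigcap_kQ_i^k$.

By compactness, each $a\in Q_i$ is a best response to a probability measure on $Q_{-i}$. The best response relation is compact, so this measure can be chosen as a Borel function of $a$. We obtain a type space with $T_i=Q_i$ in which all types are rational and all beliefs are additive. Hence $Q_i\subseteq R_i^{conc}\cap R_i^{conv}$.

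Conversely, take a $conc$-rational type space, and suppose that all its types play in $Q^k$. Fix $t\in T_i$. The functional $J(f)=\int f\circ s_{-i}\,d\tau_i(t)$ is sublinear on the continuous functions on $Q^k_{-i}$. By the Hahn--Banach theorem, there is a linear $\ell\le J$ that agrees with $J$ at $u_i(s_i(t),\cdot)$. Since $\ell(f)\le0$ for $f\le0$ and $\ell(\pm1)\le\pm1$, the functional $\ell$ is a probability measure. The action $s_i(t)$ is a best response to it, so $s_i(t)\in Q_i^{k+1}$. By induction, $R_i^{conc}\subseteq Q_i$.
\end{proof}

For part (ii), the capacities $\nu_\Gamma$ of Proposition~\ref{complete} are not enough. In our game a player will decline a list of bets. This only reveals that the conjugate of her capacity lies above a given set function, and every $\nu_\Gamma$ lies below the continuous capacity $\min\{1,2m_1\}$. We need set functions for which it is hard to decide whether they have a continuous majorant.

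For a submeasure $\theta\in\MM$, let $\Gamma_\theta$ be the tree of finite sequences of pairwise disjoint clopen sets, each of value $1$. It is well-founded if $\theta$ is exhaustive. Perovi\'c and Veli\v{c}kovi\'c (2018) prove the following. For every countable ordinal, there are an exhaustive submeasure $\mu$ on $\OO$, not necessarily normalized, and an $\eps>0$ such that the finite disjoint families of sets of value at least $\eps$, ordered by extension, have rank above that ordinal. Passing to $\theta=\min\{1,\mu/\eps\}$ gives:
\begin{equation}\label{PV}
\text{the ranks of $\Gamma_\theta$, for exhaustive submeasures $\theta\in\MM$, are unbounded in $\omega_1$.}
\end{equation}

\begin{lem}\label{coding}
Let $K\subseteq P\subseteq S\subseteq\K$ be compact, analytic, and $\Sigma^1_2$, respectively. There are a nonempty compact metrizable space $Z$ and continuous maps $\pi:Z\to\K$ and $z\mapsto\phi_z\in\MM$ such that the sets
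\[
Z^r=\{z\in Z:\phi_z\le\bar\rho\text{ on $\OO$ for some }\rho\in\CC^r(\K)\}
\]
satisfy $\pi(Z^{conc})=K$, $\pi(Z^{conv})=P$, and $\pi(Z^{all})=S$.
\end{lem}

\begin{proof}
There is a Borel map $(x,y)\mapsto\Gamma(x,y)$ from $\K^2$ to trees on $\N$ such that $x\in S$ if and only if $\Gamma(x,y)$ is well-founded for some $y$. Let $W_1$ be the set of pairs $(x,\theta)\in\K\times\MM$ with the following two properties:
\begin{itemize}
\item $\theta$ is a submeasure, and $\Gamma_\theta$ has nodes of every finite length;
\item for some $y$, there is a map $\Gamma(x,y)\to\Gamma_\theta$ that preserves proper extension.
\end{itemize}
This set is analytic. It is nonempty, since we may take for $\theta$ the submeasure that equals $1$ on all nonempty sets. No $\theta$ occurring in $W_1$ is uniformly exhaustive.

A tree admits such a map into a well-founded tree if and only if it is itself well-founded and of no greater rank (Kechris, 1995, Section 2.E). By \eqref{PV},
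\begin{equation}\label{S}
x\in S\iff(x,\theta)\in W_1\text{ for some exhaustive }\theta .
\end{equation}

Fix points $e_1,e_2,\dots\in\K$ with pairwise disjoint clopen neighborhoods, and let $\delta$ be the point mass at $e_1$. For $w\in\K$ define
\[
\psi_w(O)=\max\{2^{-(w_1+\dots+w_{n-2})}:e_n\in O\},
\]
where empty sums and empty maxima are zero. For fixed $O$, this is continuous in $w$. Since $\psi_w(O\cup O')=\max\{\psi_w(O),\psi_w(O')\}$, the function $\psi_w\in\MM$ is concave. It satisfies $\psi_w\ge\delta$, and it gives value $1$ to disjoint neighborhoods of $e_1$ and $e_2$. It is exhaustive if and only if $w$ belongs to the set $G$ of sequences with infinitely many ones.

The set $G$ is homeomorphic to $\N^\N$. So there is a continuous map $f$ from $G$ onto the analytic set $W=W_1\cup(P\times\{\delta\})$. Let $Z'$ be the closure of its graph in $\K\times\K\times\MM$. By continuity of $f$, any $(w,x,\theta)\in Z'$ with $w\in G$ satisfies $(x,\theta)=f(w)$. For $z=(w,x,\theta)\in Z'$ put
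\[
\pi(z)=x,\qquad\phi_z=\max\{\theta,\psi_w\}.
\]
Let $Z$ be the disjoint union of $Z'$ and $K$. On $K$ put $\pi(z)=z$ and $\phi_z=\delta$. The points of $K$ belong to all three sets $Z^r$.

Suppose that $z=(w,x,\theta)\in Z'$ and that $\phi_z\le\bar\rho$ with $\rho\in\CC(\K)$. By Lemma~\ref{exhaustive}(i), $\psi_w$ and $\theta$ are exhaustive. So $(x,\theta)\in W$, and $x\in S$ by \eqref{S} and $P\subseteq S$. If $\rho$ is convex, then $\bar\rho$ is concave, and $\theta$ is uniformly exhaustive. In that case $(x,\theta)\notin W_1$, and so $x\in P$. Finally, $\rho$ cannot be concave, because a convex $\bar\rho$ cannot give value $1$ to two disjoint sets.

Conversely, let $x\in S$. Take $\theta$ as in \eqref{S} and $w\in G$ with $f(w)=(x,\theta)$. For $z=(w,x,\theta)$, the function $\phi_z$ is an exhaustive submeasure. By Lemma~\ref{exhaustive}(ii), $\rho=\bar\phi_z$ witnesses $z\in Z^{all}$. If $x\in P$, take $\theta=\delta$ instead. Then $\phi_z=\psi_w$ is concave, and so $z\in Z^{conv}$.
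\end{proof}

\begin{proof}[Proof of Theorem~\ref{behavior}(ii)]
Identify $D$ with $\K$, and take $Z$, $\pi$, and $\phi$ from Lemma~\ref{coding}.

\emph{Step 1: An auxiliary game.} Let $d$ denote compatible metrics on $Z$ and on $\K$, and enumerate $\OO=\{O_1,O_2,\dots\}$. The players choose
\[
(z,\alpha,n)\in A_1=Z\times[0,1]\times(\N\cup\{\infty\}),\qquad(x,\beta,z',\xi)\in A_2=\K\times[0,1]\times Z\times\K .
\]
The payoffs are
\begin{align*}
u_1&=-(1-\alpha)\,d(z,z')-\alpha^2+2^{-n}\big(\phi_{z'}(O_n)-1_{O_n}(\xi)\big),\\
u_2&=-(1-\beta)\big(d(x,\pi(z))+\alpha+2^{-n}\big)-\beta^2,
\end{align*}
where terms with the factor $2^{-\infty}$ vanish. The action sets are compact and the payoffs are continuous. Player 1 guesses $z'$, may hedge her guess by choosing $\alpha>0$, and may take one bet on $\xi$. Player 2 guesses $\pi(z)$ and is penalized if player 1 hedges or bets.

Fix $z_0\in Z$ and $\xi_0\in\K$, and put $\iota(x)=(x,0,z_0,\xi_0)$. Steps 2 and 3 show that
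\begin{equation}\label{trace}
\iota(x)\in R_2^r\iff x\in\pi(Z^r).
\end{equation}

\emph{Step 2: Necessity.} We first observe that a player who does not hedge must be sure of her guess. Let $\ell\ge0$ be a continuous loss, let $\nu$ be a continuous capacity, and put $c=\int_0^\infty(1-\nu(\ell\le\eps))\,d\eps$. Then
\[
\int\big(-(1-\alpha)\ell-\alpha^2\big)\,d\nu=-(1-\alpha)c-\alpha^2 .
\]
This is maximal at $\alpha=0$ only if $c=0$. In that case $\nu(\ell=0)=1$ by continuity.

Suppose that a type in an $r$-rational type space plays $\iota(x)$. By the observation, he gives capacity $1$ to the types of player 1 who play $(z,0,\infty)$ for some $z$ with $\pi(z)=x$. So such a type exists. Fix her action $(z,0,\infty)$, and let $\nu\in\CC^r(A_2)$ be the image of her capacity under $s_2$. Again by the observation, $\nu(z'=z)=1$ and her Choquet expected utility is zero. Hence
\[
\rho(E)=\nu(z'=z,\ \xi\in E)
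\]
defines a member of $\CC^r(\K)$.

On the event $z'=z$, the deviation $(z,0,n)$ pays $g_n(\xi)=2^{-n}(\phi_z(O_n)-1_{O_n}(\xi))$. By monotonicity, for every $c$ the $\nu$-capacity of the event that this deviation pays at least $c$ is at least $\rho(g_n\ge c)$. Since the deviation is not profitable,
\[
0\ge\int g_n\,d\rho=2^{-n}\big(\phi_z(O_n)-\bar\rho(O_n)\big)\quad\text{for all }n\in\N.
\]
Thus $z\in Z^r$.

\emph{Step 3: Sufficiency.} Let $x=\pi(z)$ and $\phi_z\le\bar\rho$ with $\rho\in\CC^r(\K)$. Let player 1 have a single type, who plays $(z,0,\infty)$. Let $T_2=Z\times\K$, where type $(z',\xi)$ plays $(x,0,z',\xi)$. Player 1's capacity is the image of $\rho$ under $\xi\mapsto(z,\xi)$. Player 2's capacity is a point mass, which belongs to every class.

Each type of player 2 gets zero, his highest possible payoff. Player 1 also gets zero, and any action $(\tilde z,\alpha,n)$ would give her
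\[
-(1-\alpha)\,d(\tilde z,z)-\alpha^2+2^{-n}\big(\phi_z(O_n)-\bar\rho(O_n)\big)\le0 .
\]
So the type space is $r$-rational, and type $(z_0,\xi_0)$ plays $\iota(x)$. This proves \eqref{trace}.

\emph{Step 4: The unit square.} Let $D'\subseteq[0,1]$ be the union of $D$ and a Cantor set disjoint from $D$. Every nonempty compact metrizable space is a continuous image of $\K$. So there are continuous surjections $\eta_i:D'\to A_i$ with $\eta_2=\iota$ on $D$. Extend $u_i\circ(\eta_1,\eta_2)$ to a continuous function $w_i$ on $[0,1]^2$. Let $\omega$ be a continuous modulus of continuity for $w_1$ and $w_2$, with $\omega(0)=0$. Define
\[
v_i(b_1,b_2)=w_i(b_1,b_2)-\omega\big(\mathrm{dist}(b_i,D')\big)-\mathrm{dist}(b_i,D').
\]
Whatever the opponent does, an action $b_i\notin D'$ pays at least $\mathrm{dist}(b_i,D')$ less than a nearest point of $D'$. So rational types in the game $v$ play in $D'$, and only deviations within $D'$ matter. Composing $s_i$ with $\eta_i$ therefore turns an $r$-rational type space for $v$ into one for $u$.

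Conversely, take an $r$-rational type space for $u$, and let $\sigma_i$ be a Borel right inverse of $\eta_i$. Put $T_i'=\{(t,b)\in T_i\times D':s_i(t)=\eta_i(b)\}$. Type $(t,b)$ plays $b$, and her capacity is the image of $\tau_i(t)$ under $t_j\mapsto(t_j,\sigma_j(s_j(t_j)))$, where $j$ is the opponent. This is an $r$-rational type space for $v$.

Hence the set $R_i^r$ of the game $v$ is the $\eta_i$-preimage of the set $R_i^r$ of the game $u$. Now \eqref{trace} and Lemma~\ref{coding} complete the proof.
\end{proof}

\begin{rem}
The analytic bound depends on defining ambiguity aversion by convexity. Ghirardato and Marinacci (2002) propose a weaker notion, which amounts to the capacity lying below a probability. Since every $\phi_z$ lies above $\delta$, every capacity in the type spaces of Step 3 lies below a point mass, and Step 4 preserves this. Common belief in the weaker notion therefore leaves the whole trace $S$.
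\end{rem}

We end with two consequences for games on the unit square. The first is that restricting attention to Polish type spaces can lose behavior. The second is that the usual axioms of set theory do not decide whether the predictions are always Lebesgue measurable.

\begin{cor}
Consider two-player games with $A_1=A_2=[0,1]$ and continuous payoffs.
\begin{itemize}
\item[(i)] There is such a game for which, in every analytic type space, $s_2(CB_2(CR))$ is a proper subset of $R_2$.
\item[(ii)] The sets $R_i$ are Lebesgue measurable in all such games if and only if all $\Sigma^1_2$ sets of reals are Lebesgue measurable. If ZFC is consistent, this statement is independent of ZFC.
\end{itemize}
\end{cor}

\begin{proof}
(i) Apply Theorem~\ref{behavior}(ii) with a set $S$ that is not analytic. Then $R_2$ is not analytic. In an analytic type space, $s_2(CB_2(CR))$ is analytic, and it is contained in $R_2$ by Remark~\ref{closed}.

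(ii) One direction is Theorem~\ref{behavior}(i). For the other, suppose that some $\Sigma^1_2$ set is not measurable. Countably many Cantor sets cover $(0,1)$ up to a null set. So one of them meets a translate of this set in a non-measurable $\Sigma^1_2$ set $S$. Apply Theorem~\ref{behavior}(ii) with $K=P=\emptyset$. Measurability of all $\Sigma^1_2$ sets fails in G\"odel's constructible universe (Jech, 2003, Chapter 25). It holds under Martin's axiom with $2^{\aleph_0}>\aleph_1$ (Martin and Solovay, 1970).
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, D. (2007). Hierarchies of ambiguous beliefs. \emph{Journal of Economic Theory} 136.

Aliprantis, C. and K. Border (2006). \emph{Infinite Dimensional Analysis}, 3rd ed. Springer.

Arieli, I. (2010). Rationalizability in continuous games. \emph{Journal of Mathematical Economics} 46.

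Brandenburger, A. and E. Dekel (1993). Hierarchies of beliefs and common knowledge. \emph{Journal of Economic Theory} 59.

De Vito, N. (2023). Complete conditional type structures. arXiv:2305.08940.

Dominiak, A. and B. C. Schipper (2019). Common belief in Choquet rationality and ambiguity attitudes -- Extended abstract. \emph{TARK 2019}, arXiv:1907.09102.

Epstein, L. and T. Wang (1996). ``Beliefs about beliefs'' without probabilities. \emph{Econometrica} 64.

Ganguli, J., A. Heifetz, and B. S. Lee (2016). Universal interactive preferences. \emph{Journal of Economic Theory} 162.

Ghirardato, P. and M. Le Breton (2000). Choquet rationality. \emph{Journal of Economic Theory} 90.

Ghirardato, P. and M. Marinacci (2002). Ambiguity made precise: A comparative foundation. \emph{Journal of Economic Theory} 102.

Heifetz, A. and D. Samet (1998). Topology-free typology of beliefs. \emph{Journal of Economic Theory} 82.

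Jech, T. (2003). \emph{Set Theory}, 3rd ed. Springer.

Kechris, A. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Martin, D. and R. Solovay (1970). Internal Cohen extensions. \emph{Annals of Mathematical Logic} 2.

Mertens, J.-F. and S. Zamir (1985). Formulation of Bayesian analysis for games with incomplete information. \emph{International Journal of Game Theory} 14.

Perovi\'c, \v{Z}. and B. Veli\v{c}kovi\'c (2018). Ranks of Maharam algebras. \emph{Advances in Mathematics} 330, arXiv:1608.02468.

Schmeidler, D. (1972). Cores of exact games, I. \emph{Journal of Mathematical Analysis and Applications} 40.

Schmeidler, D. (1986). Integral representation without additivity. \emph{Proceedings of the American Mathematical Society} 97.

Talagrand, M. (2008). Maharam's problem. \emph{Annals of Mathematics} 168.

Tan, T. and S. Werlang (1988). The Bayesian foundations of solution concepts of games. \emph{Journal of Economic Theory} 45.

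Zoble, S. (2025). Hierarchies of beliefs and measurable uniformizations. arXiv:2512.01862.

Zoble, S. (2026). Determinacy and epistemic game theory. arXiv:2612.41107.

\endgroup
\end{document}
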